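# Asymptotically Exact Gain Limits for Robust Magnetic Attitude Stabilization of Inertial Pointing Spacecraft

Claude

*Autonomous unpublished manuscript*

## Abstract

Two known feedback laws stabilize an inertial pointing spacecraft with magnetorquers alone, for all inertia matrices with principal moments in $[J_{min},J_{max}]$, provided a gain parameter is below an unspecified threshold. This work studies how the best threshold $\epsilon^*$ for local exponential stability depends on those bounds. When the other gains and $J_{min}$ are fixed and $J_{max}\to\infty$, $\epsilon^*$ is asymptotic to an explicit constant times $J_{max}^{-1/2}$ for the state feedback, and times $J_{max}^{-1/6}$ for the attitude only feedback. The field is assumed to be a nondegenerate trigonometric polynomial of time. The tilted dipole model qualifies on inclined circular low orbits, except at finitely many altitudes at most for each inclination. The threshold is set by a flutter instability of slender spacecraft. Finally, for fields not confined to a plane, a dynamic state feedback is given that locally exponentially stabilizes every rigid spacecraft with a single tuning.

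## 1. Introduction

Magnetorquers can only produce torques orthogonal to the geomagnetic field. Three-axis control is nevertheless possible, because the field turns as the spacecraft moves along its orbit. A standard approach is to scale the feedback by a small parameter $\epsilon$, so that the spacecraft responds to the time average of the control action.

Lovera and Astolfi [1, 2] proved stability of such laws for a known inertia matrix. Celani [3] modified them and showed that one threshold $\epsilon^*>0$ serves all inertia matrices within known bounds, both for a state feedback and for an output (attitude only) feedback. Sampled versions are treated in [4]. These results are sufficient conditions and do not identify the best threshold. For a given spacecraft, the effect of the gains has been studied by bifurcation and Floquet methods [5, 6], and Wood and Chen [7] reported that torque projection is unsuitable when one moment of inertia is much smaller than the others. With full actuation, proportional-derivative control needs no inertia information [8]. For magnetorquers, an adaptive law that uses none was examined numerically in [9]. It is therefore natural to ask whether the inertia bounds in [3] are really needed, and how much gain must be given up as they widen. To our knowledge this question has not been addressed.

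Here we compute $\epsilon^*$ to leading order as $J_{max}\to\infty$, with $J_{min}$ and the other gains fixed, under a nondegeneracy condition on the field. The result covers a class of low-gain laws containing both laws of [3]. The exponent is $-1/2$ for the state feedback and $-1/6$ for the output feedback, so the law without rate gyros is asymptotically the more tolerant one. We also show that the state feedback cannot dispense with $J_{min}$. Then, for nonplanar fields, we design a non-adaptive law that is locally exponentially stabilizing without either bound.

The instability behind these limits is of a classical type: a weak circulatory force destabilizes two lightly damped modes of equal frequency (Merkin's theorem, see [10, 11]). The geometry that selects those modes is familiar from crystal optics [12]. Our tools are Hill's method and higher-order averaging (for the latter see [13]).

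Section 2 describes the model. The gain limits are proved in Section 3, and the new feedback is presented in Section 4. Section 5 verifies the hypotheses for the dipole field. Two lemmas are proved in the Appendix.

### 1.1. Notations

The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced matrix norm. For a complex matrix $X$, $X^*$ is the conjugate transpose and $\operatorname{Im}X=(X-X^*)/2i$. For a real unit vector $e$ we set $P_e=I-ee^T$. The *compression* of $X$ to $e^\perp$ is the restriction of $P_eX$ to the complexified plane $e^\perp$. We write $a\sim b$ if $a/b\to1$.

## 2. Modeling

We use the model of [3], in which the magnetic torque is the only external torque. Let $q=[q_v^T\ q_4]^T$ be the unit quaternion of the body frame relative to the target inertial frame, $A(q)$ the attitude matrix, and $\omega$ the angular rate. Then

$$\dot q=W(q)\omega,\qquad J\dot\omega=-\omega\times J\omega+T,\qquad W(q)\omega=\frac12\begin{bmatrix}q_4\omega+q_v\times\omega\\-q_v^T\omega\end{bmatrix}.\tag{1}$$

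Let $B(t)$ be the field in the inertial frame and $B^b=A(q)B(t)$. The dipole moment $m_{coils}=B^b\times u$ gives

$$T=m_{coils}\times B^b=A(q)\Gamma(t)A(q)^Tu,\qquad \Gamma=\|B\|^2I-BB^T.\tag{2}$$

The target is $q=\bar q=[0\ 0\ 0\ 1]^T$, $\omega=0$. With $x=2q_v$, the linearization there is

$$\dot x=\omega,\qquad J\dot\omega=\Gamma(t)u.\tag{3}$$

All closed loops below are smooth, uniformly in $t$. Hence their equilibrium is locally exponentially stable if and only if the linearization is exponentially stable [14, Theorem 4.15].

By an *inertia matrix* we mean a symmetric matrix whose eigenvalues $0<J_1\le J_2\le J_3$ satisfy the triangle inequality $J_3\le J_1+J_2$, as those of every rigid body do.

**Assumption 1.** $J$ is an inertia matrix with $J_{min}\le J_1$ and $J_3\le J_{max}$.

Throughout, $B(t)$ is a real trigonometric polynomial, whose frequencies need not be commensurable. Thus

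$$\Gamma(t)=\sum_{\nu\in\Lambda}\Gamma_\nu\exp(i\nu t),\qquad \Gamma_{-\nu}=\overline{\Gamma_\nu}=\Gamma_\nu^*,$$

where $\Lambda=-\Lambda$ is finite and contains $0$. We set $\Gamma_\nu=0$ for $\nu\notin\Lambda$. The time average of $\Gamma$ is $\Gamma_{av}=\Gamma_0$.

**Assumption 2.** The eigenvalues of $\Gamma_{av}$ satisfy $0<\gamma_1<\gamma_2<\gamma_3$.

Call a unit vector $e$ an *optic axis* of $\Gamma_{av}$ if the compression of $\Gamma_{av}^{-1}$ to $e^\perp$ is a multiple of the identity. By eigenvalue interlacing, the multiple must be $1/\gamma_2$. The quadratic form of $\Gamma_{av}^{-1}-I/\gamma_2$ vanishes on exactly two planes. So, up to sign, there are two optic axes, directed along

$$\sqrt{\gamma_1^{-1}-\gamma_2^{-1}}\;v_1\pm\sqrt{\gamma_2^{-1}-\gamma_3^{-1}}\;v_3,\tag{4}$$

where $v_k$ is a unit eigenvector for $\gamma_k$.

For an odd integer $r\ge1$ and a real symmetric matrix $Q$, define

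$$\Xi(Q)=\sum_{\nu\ne0}\nu^{-r}\,\Gamma_\nu^*Q\Gamma_\nu .$$

This matrix is Hermitian, and replacing $\nu$ by $-\nu$ shows that its entries are purely imaginary. In particular, $\sigma^*\Xi(Q)\sigma=0$ for real $\sigma$.

Given an optic axis $e$, take a right-handed orthonormal basis $f_1,f_2,e$ and set

$$\sigma_e=\Gamma_{av}^{-1}(f_1+if_2),\qquad \chi_r(e)=\frac{\gamma_2}{2}\left|\sum_{\nu\neq0}\frac{|e^T\Gamma_\nu\sigma_e|^2}{\nu^r}\right|.\tag{5}$$

The compression of $\Gamma_{av}^{-1}\Xi(ee^T)\Gamma_{av}^{-1}$ to $e^\perp$ is a purely imaginary Hermitian $2\times2$ matrix. Its eigenvectors are therefore $f_1\pm if_2$, and its eigenvalues are

$$\pm\chi_r(e)/\gamma_2.\tag{6}$$

This shows that $\chi_r(e)$ does not depend on the basis. Let $\chi_r$ be the larger of its values at the two optic axes. It depends only on the field.

## 3. Gain limits

### 3.1. Low-gain feedbacks

We consider smooth feedbacks, static or dynamic, whose linearization is

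$$u=-\epsilon^2\,c\!\left(\frac1\epsilon\frac{d}{dt}\right)x$$

for a real rational scalar function $c$. Precisely, we require that in suitable coordinates the linearized closed loop is

$$\dot z=\epsilon\,[\mathcal A-\mathcal BJ^{-1}\Gamma(t)\mathcal C]\,z,\qquad \mathcal C(pI-\mathcal A)^{-1}\mathcal B=Z(p)I,\qquad Z(p)=\frac{c(p)}{p^2}.\tag{7}$$

Here $\mathcal A,\mathcal B,\mathcal C$ are real and independent of $\epsilon$ and $J$, and $\det(pI-\mathcal A)$ is $p^6$ times a Hurwitz polynomial. The coordinates are $x$, $\omega/\epsilon$ and the controller states. Such a feedback is *admissible* if:

1. $c$ has no poles in $\operatorname{Re}p\ge0$, and $c(p)=O(p)$ at infinity;
2. $c_0=c(0)>0$ and $c_1=c'(0)>0$;
3. $p^2+\mu c(p)\neq0$ whenever $\mu>0$ and $\operatorname{Re}p\ge0$.

The last condition says that the average system is stable for every $J$. Since $c_1\neq0$, the function $\operatorname{Im}c(iw)$ is a nonzero odd rational function of real $w$. Hence there are an odd integer $r\ge1$ and a number $b\ne0$ such that

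$$\operatorname{Im}c(iw)=b\,w^{2-r}+O(|w|^{-r}),\qquad |w|\to\infty.\tag{8}$$

Let $\epsilon^*(J_{min},J_{max})$ be the supremum of the numbers $\bar\epsilon$ such that the equilibrium is locally exponentially stable for all $0<\epsilon<\bar\epsilon$ and all $J$ satisfying Assumption 1.

**Theorem 1.** *Consider system (1), (2) under Assumption 2, with an admissible feedback. Fix $J_{min}>0$ and let*

$$\Theta=\frac{c_1^2\,\gamma_2\,J_{min}^2}{c_0\,b^2\,\chi_r^2}\qquad(\Theta=\infty\ \text{ if }\chi_r=0).$$

*(a) Let $0<\theta<\Theta$. For all sufficiently small $\epsilon$, the equilibrium is locally exponentially stable for every inertia matrix with $J_1\ge J_{min}$ and $J_3\le\theta\epsilon^{-2r}$.*

*(b) Let $\Theta<\theta<\infty$. For all sufficiently small $\epsilon$, the equilibrium is unstable for some inertia matrix with $J_1=J_{min}$ and $J_2=J_3=\theta\epsilon^{-2r}$.*

*Consequently,*

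$$\lim_{J_{max}\to\infty}J_{max}\;\epsilon^*(J_{min},J_{max})^{2r}=\Theta.\tag{9}$$

*Proof.* We first reduce the problem to a $3\times3$ determinant. Apply Lemma 10 of the Appendix to (7), with $m=2r+1$. Its constants, and those in the estimates below, are uniform over $J\ge J_{min}I$.

Let $\mathcal H$ be the Hill matrix of that lemma. With $\nu,\nu'$ ranging over $\Lambda_N\setminus\{0\}$, define the block matrices

$$U=\operatorname{col}(\Gamma_\nu),\qquad \hat\Gamma=[\Gamma_{\nu-\nu'}]=\hat\Gamma^*,\qquad Y=\operatorname{diag}\big(Z(p+i\nu/\epsilon)J^{-1}\big).$$

For bounded $p$ we have $Y=O(\epsilon)$ and $dY/dp=O(\epsilon^2)$. Hence

$$G(p)=\Gamma_{av}-U^*(I+Y\hat\Gamma)^{-1}YU$$

is analytic and satisfies

$$G(p)=\Gamma_{av}+O(\epsilon),\qquad G(p)-G(0)=O(\epsilon^2|p|).\tag{10}$$

The symmetry $\nu\mapsto-\nu$ shows that $G(0)$ is real.

The identity $\det(I+XX')=\det(I+X'X)$, followed by a Schur complement, gives

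$$\det(pI-\mathcal H)=\prod_{\nu\in\Lambda_N}\det\big((p+i\nu/\epsilon)I-\mathcal A\big)\cdot\det(I+Y\hat\Gamma)\cdot\det\big(I+Z(p)J^{-1}G(p)\big).$$

Therefore, for small $\epsilon$, a bounded $p$ with $\operatorname{Re}p\ge-\epsilon$ is a slow eigenvalue of $\mathcal H$ if and only if

$$\det\big(p^2J+c(p)G(p)\big)=0.\tag{11}$$

Next we compute $\operatorname{Im}G$. Let $R=(I+\hat\Gamma Y)^{-1}=I+O(\epsilon)$. Then $(I+Y\hat\Gamma)^{-1}Y=YR$ and $YR-R^*Y^*=R^*(Y-Y^*)R$, so that

$$\operatorname{Im}G=-(RU)^*(\operatorname{Im}Y)RU .$$

From (8), and from $Z'(p)=O(p^{-2})$ at infinity, we get

$$\operatorname{Im}Z(p+i\nu/\epsilon)=-b(\epsilon/\nu)^r+O(\epsilon^{r+1}+\epsilon^2|\operatorname{Re}p|).$$

Thus

$$\operatorname{Im}G(p)=b\,\epsilon^r\,\Xi(J^{-1})+O(\epsilon^{r+1}+\epsilon^2|\operatorname{Re}p|).\tag{12}$$

*Proof of (a).* Suppose the claim fails. By Lemma 10 there is a sequence $\epsilon\to0$, with matrices $J$ as in the statement and bounded roots $p$ of (11), such that $\operatorname{Re}p>-\epsilon^{2r+1}$. We pass to subsequences freely.

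Since $c_0G(0)$ and $J$ are invertible, $p\neq0$ and $c(p)\ne0$. Choose a unit null vector $\sigma$ in (11). Then

$$G(p)\sigma=\mu(1+i\phi)J\sigma,\qquad p^2+\mu(1+i\phi)c(p)=0,\tag{13}$$

where

$$\mu=\frac{\operatorname{Re}(\sigma^*G\sigma)}{\sigma^*J\sigma},\qquad \phi=\frac{\sigma^*(\operatorname{Im}G)\sigma}{\operatorname{Re}(\sigma^*G\sigma)}.$$

By (10), $\mu$ is bounded, $\phi\to0$, and $\mu J_3\ge\gamma_1+O(\epsilon)$. In particular $\epsilon^{2r+1}=o(\mu)$.

A positive limit of $\mu$ would contradict the third admissibility condition. So $\mu\to0$, and hence $p\to0$. Lemma 11 and the bound $\operatorname{Re}p>-\epsilon^{2r+1}$ now give

$$c_1^2\mu\le c_0\phi^2(1+o(1)),\qquad \operatorname{Re}p=o(|\phi|).\tag{14}$$

Let $J^{-1}\to Q$ and $\sigma\to\sigma_0$. By (12) and (14),

$$\frac{\phi}{\epsilon^r}\to\Phi=b\,\frac{\sigma_0^*\Xi(Q)\sigma_0}{\sigma_0^*\Gamma_{av}\sigma_0}.$$

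Multiplying the inequality in (14) by $J_3\le\theta\epsilon^{-2r}$ shows that $\mu J_3$ is bounded. Its limit $\rho$ satisfies

$$0<c_1^2\gamma_1\le c_1^2\rho\le c_0\Phi^2\theta.\tag{15}$$

Thus $\Phi\neq0$ and $Q\ne0$, so $J_1$ has a finite limit $j\ge J_{min}$.

On the other hand, $J_3\to\infty$ because $\mu\to0$. The triangle inequality then forces $J_2/J_3\to1$. If $e$ is the limiting axis of least inertia, we obtain $Q=ee^T/j$ and $J/J_3\to P_e$. Equation (13) becomes

$$\Gamma_{av}\sigma_0=\rho P_e\sigma_0 .$$

Hence $y=\Gamma_{av}\sigma_0$ is an eigenvector of the compression of $\Gamma_{av}^{-1}$ to $e^\perp$, with eigenvalue $1/\rho$.

If that eigenvalue were simple, $\sigma_0$ would be a multiple of a real vector and $\Phi$ would vanish. So $e$ is an optic axis, $\rho=\gamma_2$, and $\sigma_0^*\Gamma_{av}\sigma_0=\|y\|^2/\gamma_2$. By (6), $|\Phi|\le|b|\chi_r/J_{min}$. This contradicts (15), since $\theta<\Theta$.

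*Proof of (b).* Let $e_*$ be an optic axis with $\chi_r(e_*)=\chi_r$. Put $L=\theta\epsilon^{-2r}$, and for a unit vector $e$ let

$$J=J_{min}ee^T+LP_e .$$

Let $G_s(e)$ be the symmetric part of the corresponding real matrix $G(0)$. It is continuous in $e$ and equals $\Gamma_{av}+O(\epsilon)$.

By (4), symmetric matrices near $\Gamma_{av}$ have an optic axis near $e_*$ that depends continuously on the matrix. For small $\epsilon$, sending $e$ to this axis of $G_s(e)$ maps a closed spherical cap around $e_*$ into itself. Brouwer's theorem gives a fixed point $e=e(\epsilon)$, and $e(\epsilon)\to e_*$. We use this $e$ from now on. The compression of $G_s^{-1}$ to $e^\perp$ is then $\eta_\epsilon I$, with $\eta_\epsilon\to1/\gamma_2$.

For $p=O(\epsilon^r)$, equations (10) and (12) yield

$$G(p)^{-1}=G_s^{-1}-\frac{ib\epsilon^r}{J_{min}}\,\Gamma_{av}^{-1}\Xi(e_*e_*^T)\Gamma_{av}^{-1}+o(\epsilon^r).$$

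By (6), in a suitable real orthonormal basis $f_1,f_2$ of $e^\perp$, the compression of $G(p)^{-1}$ is

$$\eta_\epsilon I+\epsilon^r\begin{bmatrix}0&-\kappa\\ \kappa&0\end{bmatrix}+o(\epsilon^r),\qquad \kappa=\frac{|b|\chi_r}{\gamma_2J_{min}}>0.\tag{16}$$

For complex $\tau$ with $|\tau|<2\kappa$, set $\eta=\eta_\epsilon+\epsilon^r\tau$. The function $p/\sqrt{c(p)}$ has an analytic inverse near $0$. So the equation $p/\sqrt{c(p)}=i(L\eta)^{-1/2}$ defines an analytic function $p(\tau)=O(\epsilon^r)$. At $p=p(\tau)$, equation (11) is equivalent to

$$\det\big(\eta I-G(p)^{-1}J/L\big)=0.$$

In the basis $f_1,f_2,e$, the first two columns of $G^{-1}J/L$ are those of $G^{-1}$, and the third is $O(\epsilon^{2r})$. It follows from (16) that, uniformly in $\tau$,

$$\epsilon^{-2r}\det\big(\eta I-G(p(\tau))^{-1}J/L\big)\to(\tau^2+\kappa^2)/\gamma_2 .$$

By Rouché's theorem there is a zero $\tau=i\kappa+o(1)$. At this zero write $1/(L\eta)=\mu(1+i\phi)$. Then $p^2+\mu(1+i\phi)c(p)=0$, with

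$$\mu\sim\frac{\gamma_2\epsilon^{2r}}{\theta},\qquad \phi\sim-\frac{|b|\chi_r\epsilon^r}{J_{min}},\qquad \operatorname{Im}p>0 .$$

Lemma 11 gives

$$\operatorname{Re}p\sim\frac{c_1\gamma_2}{2\theta}\Big(\sqrt{\theta/\Theta}-1\Big)\epsilon^{2r}.$$

This exceeds $\epsilon^{2r+1}$ for small $\epsilon$, so the equilibrium is unstable by Lemma 10.

Finally, for large $J_{max}$, part (a) gives $\epsilon^*\ge(\theta/J_{max})^{1/(2r)}$ when $\theta<\Theta$. Part (b) gives the reverse inequality when $\theta>\Theta$. This proves (9). ∎

**Remark 2.** The mechanism can be read from (12). The light axis oscillates at the frequencies of the field, and the damping term of the controller shifts the phase of that oscillation. Feeding the oscillation back through $\Gamma(t)$ leaves a mean circulatory torque on the two heavy axes. It causes flutter only if the two heavy modes have nearly equal frequencies, which is the optic axis condition.

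**Remark 3.** The proof of (a) uses $\theta<\Theta$ only in its last step. So for any finite $\theta$, as $\epsilon\to0$, the spacecraft with $J_1\ge J_{min}$ and $J_3\le\theta\epsilon^{-2r}$ that fail to be stabilized have their long axis approaching one of the directions (4). Random sampling of inertia matrices can easily miss them.

### 3.2. State feedback

The state feedback of [3] is

$$u=-(\epsilon^2k_1q_v+\epsilon k_2\omega),\qquad k_1,k_2>0.\tag{17}$$

**Theorem 4.** *Consider system (1), (2), (17) under Assumption 2, with $k_1$ and $k_2$ fixed.*

*(a) If $\chi_1>0$, then for fixed $J_{min}$ and $J_{max}\to\infty$,*

$$\epsilon^*\sim\frac{J_{min}}{\chi_1}\left(\frac{2\gamma_2}{k_1J_{max}}\right)^{1/2}.$$

*(b) Suppose $\inf_t\|B(t)\|>0$. For every $\epsilon>0$, the equilibrium is not locally exponentially stable when $J=jI$ and $j$ is small enough. Hence $\epsilon^*\to0$ as $J_{min}\to0$.*

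*Proof.* In the coordinates $(x,\omega/\epsilon)$ the linearized closed loop has the form (7), with $c(p)=k_1/2+k_2p$. This function is admissible, with $r=1$, $c_0=k_1/2$ and $b=c_1=k_2$. Theorem 1 gives (a).

For (b), put $\ell=\epsilon k_1/(2k_2)$, $s=\omega+\ell x$ and $\hat B=B/\|B\|$. Let the subscript $\perp$ denote projection orthogonal to $\hat B(t)$. The linearized system is

$$\dot x=\omega,\qquad \dot\omega=-\frac{\epsilon k_2}{j}\|B\|^2s_\perp .$$

Along its solutions, $V=(\hat B^Ts)^2-\frac12\|s\|^2-\frac12\ell^2\|x\|^2$ satisfies

$$\dot V=\frac{\epsilon k_2}{j}\|B\|^2\|s_\perp\|^2+\ell\|\omega\|^2-2\ell\,\omega^Ts_\perp+2(\hat B^Ts)\,\dot{\hat B}^Ts_\perp.\tag{18}$$

Below, $\|\cdot\|_2$ is the $L^2$ norm and $C$ denotes constants independent of $j$. Choose $h$ so that the mean of $\Gamma$ over every interval of length $h$ is at least $\frac12\gamma_1I$. On such an interval let $\bar x$ be the mean of $x$. Then $\|\bar x\|_2\le C\|\bar x_\perp\|_2$, and Poincaré's inequality gives $\|x-\bar x\|_2\le(h/\pi)\|\omega\|_2$. Since $\ell x_\perp=s_\perp-\omega_\perp$, we obtain

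$$\|s\|_2^2\le C\big(\|\omega\|_2^2+\|s_\perp\|_2^2\big).$$

Suppose the linear system is exponentially stable. Summing over consecutive intervals extends the last inequality to $[0,\infty)$. Integrating (18) then gives

$$-V(0)\ge\Big(\frac{\epsilon k_2}{j}\inf_t\|B\|^2-C\Big)\|s_\perp\|_2^2-C\|\omega\|_2\|s_\perp\|_2+\ell\|\omega\|_2^2 .$$

The right side is nonnegative for small $j$. But $x(0)=0$, $\omega(0)=\hat B(0)$ gives $V(0)=\frac12$, a contradiction. ∎

### 3.3. Output feedback

The attitude only feedback of [3] is

$$\dot\delta=\alpha(q-\epsilon\lambda\delta),\qquad u=-\epsilon^2\big(k_1q_v+k_2\alpha\lambda W(q)^T(q-\epsilon\lambda\delta)\big),\tag{19}$$

with $\delta\in\mathbb R^4$ and $k_1,k_2,\alpha,\lambda>0$. At the equilibrium, $\delta=\bar q/(\epsilon\lambda)$.

**Theorem 5.** *Consider system (1), (2), (19) under Assumption 2, with $k_1,k_2,\alpha,\lambda$ and $J_{min}$ fixed. If $\chi_3>0$, then as $J_{max}\to\infty$,*

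$$\epsilon^*\sim\left(\frac{2\gamma_2J_{min}^2}{k_1(\alpha\lambda)^4\chi_3^2\,J_{max}}\right)^{1/6}.$$

*Proof.* Put $a=\alpha\lambda$ and $\hat x=2\epsilon\lambda\delta_v$, where $\delta_v$ is the vector part of $\delta$. Let $\tilde\delta_4$ be the deviation of its scalar part from equilibrium. The linearized controller is

$$\dot{\hat x}=\epsilon a(x-\hat x),\qquad \dot{\tilde\delta}_4=-\epsilon a\tilde\delta_4,\qquad u=-\epsilon^2\Big(\frac{k_1}2x+\frac{k_2a}4(x-\hat x)\Big).$$

In the coordinates $(x,\omega/\epsilon,\hat x,\tilde\delta_4)$ we get (7), with

$$c(p)=c_0+c_1\frac{ap}{p+a},\qquad c_0=\frac{k_1}2,\qquad c_1=\frac{k_2}4 .$$

The numerator of $p^2+\mu c(p)$ is $p^3+ap^2+\mu(c_0+c_1a)p+\mu c_0a$. By Routh's criterion it is Hurwitz for every $\mu>0$, so the feedback is admissible. Moreover $\operatorname{Im}c(iw)=c_1a^2w/(w^2+a^2)$. Hence $r=3$ and $b=c_1a^2$, and Theorem 1 applies. ∎

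**Remark 6.** The damping gain $k_2$ appears in neither leading constant, although it may affect how soon the asymptotic regime is reached. The largest proportional gain $(\epsilon^*)^2k_1$ decays like $J_{max}^{-1}$ for (17), but only like $J_{max}^{-1/3}$ for (19). The reason is that the filter in (19) removes most of the phase lead at the frequencies of the field.

## 4. Control design

By Theorem 1, every admissible feedback with $\chi_r>0$ has $\epsilon^*\to0$ as $J_{max}\to\infty$. We now show that this limitation is not inherent in magnetic actuation. Assumptions 1 and 2 are replaced by the following one, which says that $B(t)$ is not confined to a plane through the origin.

**Assumption 3.** The time average $\Sigma_{av}$ of $BB^T$ is positive definite.

Under Assumption 3 there are $h,\beta,\bar B>0$ such that, for all $t$,

$$\frac1h\int_t^{t+h}B(\tau)B(\tau)^Td\tau\ge\beta^2I,\qquad \|B(t)\|\le\bar B.\tag{20}$$

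Choose any $k,a,J_0>0$ and consider the dynamic state feedback

$$\begin{aligned}u&=-ks,\qquad s=\omega-\xi-\zeta,\\ \dot\xi&=-(\epsilon^2q_v+\epsilon\omega)-T/J_0,\\ \dot\zeta&=a(s-\zeta).\end{aligned}\tag{21}$$

The torque $T=m_{coils}\times B^b$ is computed from the magnetometer reading. The number $J_0$ is a design parameter, unrelated to $J$.

Much as in anti-windup schemes, $J_0\xi$ accumulates the difference between an ideal proportional-derivative torque and the torque delivered. The state $\zeta$ damps motions in which $s$ follows the direction of the field, which the coils do not oppose.

**Theorem 7.** *Consider system (1), (2), (21) under Assumption 3, and let*

$$H=\frac{J_0}{k\beta^2}+\frac1a\Big(1+\frac{\bar B}\beta\Big)^2\Big(1+\frac{ah}\pi\Big)^2 .$$

*If $0<\epsilon<1/(4H)$, then $(q,\omega,\xi,\zeta)=(\bar q,0,0,0)$ is locally exponentially stable for every inertia matrix $J$.*

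*Proof.* Define

$$K=(J^{-1}+J_0^{-1}I)^{-1},\quad D=I+J/J_0,\quad f=\tfrac12\epsilon^2x+\epsilon\omega,\quad v=s+\zeta,\quad y=D\omega-v .$$

In the coordinates $z=(s,\zeta,x,y)$ the linearized closed loop is

$$\dot s=-kK^{-1}\Gamma(t)s-a(s-\zeta)+f,\qquad \dot\zeta=a(s-\zeta),\tag{22}$$

$$\dot x=D^{-1}(y+v),\qquad \dot y=-f,\qquad f=\tfrac12\epsilon^2x+\epsilon D^{-1}(y+v).\tag{23}$$

We bound the gains of these two subsystems in the norm $|s|_K=(s^TKs)^{1/2}$. For vector signals, $\|\cdot\|_2$ denotes the corresponding $L^2$ norm.

System (23), with input $v$, is time-invariant and exponentially stable. It decouples along the principal axes of $J$. On the axis where $D$ has eigenvalue $D_l\ge1$, the transfer function from $v$ to $f$ is

$$\frac{p(\epsilon p+\epsilon^2/2)}{D_lp^2+\epsilon p+\epsilon^2/2}.$$

At $p=i\epsilon w$ its squared modulus is

$$\epsilon^2\,\frac{w^4+w^2/4}{(D_lw^2-1/2)^2+w^2}.$$

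The denominator is at least $w^2$ for $w^2\le\frac12$, and at least $w^4+\frac14$ otherwise. So the modulus is at most $2\epsilon$. Since $K$ is diagonal in the same axes, on any interval starting at $t_0$ we have

$$\|f\|_2\le2\epsilon\|v\|_2+C_J\|z(t_0)\|,\tag{24}$$

where $C_J$ may depend on $J$ but not on the interval.

For (22), let $V=\frac12(|s|_K^2+|\zeta|_K^2)$. Then

$$\dot V=-\mathcal D+s^TKf,\qquad \mathcal D=k\,s^T\Gamma s+a|s-\zeta|_K^2.\tag{25}$$

We claim that on every interval of length $h$,

$$\max\{\|s\|_2^2,\|\zeta\|_2^2\}\le H\int\mathcal D\,dt.\tag{26}$$

The eigenvalues of $K$ are $K_l=J_0J_l/(J_0+J_l)<J_0$. This function of $J_l$ is increasing and subadditive, so $K_3\le K_1+K_2$. Introduce the seminorm $n_t$ defined by

$$n_t(g)^2=\frac{|B|_K^2}{K_3}\min_{\tau\in\mathbb R}|g-\tau B|_K^2=\frac{B^TXB}{K_3},\qquad X=|g|_K^2K-Kgg^TK\ge0 .$$

The first expression gives $n_t(g)\le\bar B|g|_K$ and $n_t(g)^2\le J_0\,g^T\Gamma g$. The triangle inequality for $K$ gives

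$$\operatorname{tr}X=|g|_K^2\operatorname{tr}K-g^TK^2g\ge(K_1+K_2)|g|_K^2\ge K_3|g|_K^2 .$$

By (20), it follows that $\|n_t(g)\|_2\ge\beta\|g\|_2$ for every constant vector $g$.

Let $\bar\zeta$ be the mean of $\zeta$ on the interval, and put $\varrho=1+ah/\pi$. Since $\dot\zeta=a(s-\zeta)$, Poincaré's inequality bounds both $\|\zeta-\bar\zeta\|_2$ and $\|s-\bar\zeta\|_2$ by $\varrho\|s-\zeta\|_2$. Hence

$$\beta\|\bar\zeta\|_2\le\|n_t(\bar\zeta)\|_2\le\|n_t(s)\|_2+\bar B\varrho\|s-\zeta\|_2 ,$$

and therefore

$$\max\{\|s\|_2,\|\zeta\|_2\}\le\beta^{-1}\|n_t(s)\|_2+(1+\bar B/\beta)\varrho\|s-\zeta\|_2 .$$

The Cauchy–Schwarz inequality now yields (26).

By summation, (26) holds on $[t_0,t_0+Nh]$ for every positive integer $N$. Let $\mathcal I$ be the integral of $\mathcal D$ over that interval. From (24), (25) and (26),

$$\mathcal I\le V(t_0)+\|s\|_2\|f\|_2\le V(t_0)+4\epsilon H\mathcal I+C_J\|z(t_0)\|\sqrt{H\mathcal I}.$$

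As $4\epsilon H<1$, $\mathcal I$ is bounded by a constant times $\|z(t_0)\|^2$, independently of $t_0$ and $N$. Together with (26) and the stability of (23), this gives

$$\int_{t_0}^\infty\|z\|^2dt\le C_J'\|z(t_0)\|^2\qquad\text{for all }t_0 .$$

For a linear system with bounded coefficients, such a bound implies exponential stability, by Datko's theorem [15]. ∎

**Remark 8.** The tuning depends only on the three constants in (20). The decay rate and the region of attraction may depend on $J$.

## 5. Application to the dipole model

As in [3], consider a circular orbit of radius $R$, rate $n$ and inclination $\iota$, and the field

$$B=B_0(3\hat r\hat r^T-I)\hat m,\qquad B_0=\mu_m/R^3 .$$

Here $\mu_m$ is the dipole strength and $\hat r$ is the direction of the spacecraft. The dipole direction $\hat m$ has coelevation $\theta_m=170^\circ$ and rotates at the Earth's rate $\omega_e$.

**Theorem 9.** *Let $0<\iota<180^\circ$ and $n>2\omega_e$. Then $\|B\|\ge B_0$, and Assumptions 2 and 3 hold. For each such $\iota$ and each odd $r$, we have $\chi_r>0$ for all but finitely many $n$.*

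*Proof.* The eigenvalues of $3\hat r\hat r^T-I$ are $2,-1,-1$, so $\|B\|\ge B_0$. The other claims are unaffected by scaling, and we set $B_0=1$.

Use a right-handed orthonormal frame $E_1,E_2,E_3$, with $E_1$ toward the ascending node and $E_3$ along the orbit normal. The Earth's axis is $\hat z=E_2\sin\iota+E_3\cos\iota$. With $\psi=nt+\psi_0$ and $\vartheta=\omega_et+\vartheta_0$,

$$\hat r=E_1\cos\psi+E_2\sin\psi,\qquad \hat m=\hat z\cos\theta_m+(E_1\cos\vartheta+\hat z\times E_1\sin\vartheta)\sin\theta_m .$$

Setting $g=E_1-iE_2$ and $D=\operatorname{diag}(\frac12,\frac12,-1)$, we obtain

$$B=D\hat m+\tfrac32\operatorname{Re}\big[(g^T\hat m)\,g\exp(2i\psi)\big].\tag{27}$$

The frequencies of $BB^T$ and $\Gamma$ are $kn+l\omega_e$, with $k\in\{0,\pm2,\pm4\}$ and $|l|\le2$. They are distinct because $n>2\omega_e$.

The average of $\hat m\hat m^T$ is $m_0I+m_1\hat z\hat z^T$, where $m_0=\frac12\sin^2\theta_m>0$ and $m_1=\cos^2\theta_m-m_0>0$. Thus

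$$\Sigma_{av}=D(m_0I+m_1\hat z\hat z^T)D+\tfrac98(2m_0+m_1\sin^2\iota)\operatorname{diag}(1,1,0)>0 .$$

This proves Assumption 3, and also $\Gamma_{av}=(\operatorname{tr}\Sigma_{av})I-\Sigma_{av}>0$.

With $\gamma=E_1^T\Gamma_{av}E_1$, we have $\Gamma_{av}=\gamma I-\operatorname{diag}(0,X)$, where

$$X=\begin{bmatrix}\frac14m_1\sin^2\iota&-\frac12m_1\sin\iota\cos\iota\\-\frac12m_1\sin\iota\cos\iota&m_1\cos^2\iota-m_2\end{bmatrix},\qquad m_2=\tfrac32m_0+\tfrac98m_1\sin^2\iota .$$

Since $\det X=-m_2X_{11}<0$, Assumption 2 holds, with $\gamma_2=\gamma$ and $v_2=E_1$.

By (4), the two optic axes span $E_1^\perp$. This plane contains $\Gamma_{av}E_3\neq0$, so one optic axis $e$ satisfies $E_3^T\Gamma_{av}e\ne0$. Moreover $e\neq\pm E_3$. Otherwise $E_2^T\Gamma_{av}^{-1}E_2=1/\gamma$, which is equivalent to $\gamma X_{11}=\det X$, and these two numbers have opposite signs. Hence $e^Tg\ne0$.

For this $e$, the sum in (5) has the form $\sum w_{kl}(kn+l\omega_e)^{-r}$, with weights independent of $n$. It is therefore a rational function of $n$. To show that it is not identically zero, we exhibit a pole at $n=\omega_e/4$. Only the pairs $(k,l)=\pm(4,-1)$ are singular there.

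Since $g^Tg=0$, equation (27) shows that the coefficient of $\exp(4i\psi)$ in $\Gamma$ is $-\frac9{16}(g^T\hat m)^2gg^T$. Also,

$$g^T\hat m=-i\sin\iota\cos\theta_m+\tfrac12\sin\theta_m\big[(1-\cos\iota)\exp(i\vartheta)+(1+\cos\iota)\exp(-i\vartheta)\big].$$

So $\Gamma_{4n-\omega_e}$ is a nonzero multiple of $gg^T$. The coefficient of $(4n-\omega_e)^{-r}$ is then a positive multiple of

$$|g^T\sigma_e|^2-|\bar g^T\sigma_e|^2=4E_3^T\big(\Gamma_{av}^{-1}f_1\times\Gamma_{av}^{-1}f_2\big)=\frac{4E_3^T\Gamma_{av}e}{\det\Gamma_{av}}\neq0 .$$

The rational function is thus nonzero and has finitely many zeros. ∎

The constants take a simple form for a polar orbit if the tilt is neglected ($\theta_m=180^\circ$). In that case

$$B=B_0\big[-\tfrac32\sin2\psi,\ \ \tfrac32\cos2\psi-\tfrac12,\ \ 0\big]^T,\qquad \Gamma_{av}=B_0^2\operatorname{diag}\big(\tfrac{11}8,\tfrac98,\tfrac52\big).$$

Assumption 2 holds, although Assumption 3 does not. The optic axes are $e=[0,\ e_2,\ e_3]^T=\frac1{11}[0,\ \sqrt{40},\ \pm9]^T$. Taking $f_1=E_1$, the oscillating part of $e^T\Gamma(t)\sigma_e$ is

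$$\tfrac8{11}e_2\big(\tfrac98\sin4\psi-\tfrac34\sin2\psi\big)-ie_2e_3\big(\cos4\psi-\tfrac35\cos2\psi\big).$$

Substitution in (5) gives

$$\chi_r=\frac{81B_0^2}{1331}\left(\frac1{(2n)^r}+\frac5{2(4n)^r}\right).$$

In particular $\chi_1=(9/22)^3B_0^2/n$, and for the state feedback (17),

$$\epsilon^*\sim\frac{\sqrt{11}}2\Big(\frac{22}9\Big)^3\frac{nJ_{min}}{B_0\sqrt{k_1J_{max}}}.$$

The numerical factor is about $24.2$. The untilted value of $\chi_3$ should not be used for the real field, because (5) gives a large weight to the slow frequency $\omega_e$ that the tilt introduces.

## 6. Conclusions

For nondegenerate fields, the upper inertia bound cannot be removed from the robustness theorems of [3]. With $J_{min}$ and the other gains fixed, the best threshold decays like $J_{max}^{-1/2}$ for the state feedback and like $J_{max}^{-1/6}$ for the output feedback, with the constants given in Theorems 4 and 5. The state feedback also needs the lower bound. For nonplanar fields, the sixth-order compensator (21) achieves local exponential stability with neither bound.

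The gain formulas are asymptotic, and no error estimate at finite $J_{max}$ has been proved. They concern very slender spacecraft, for which gravity gradient torque is significant, so including that torque would be a natural next step.

## Appendix A

Let $F(t)=\sum_{\nu\in\Lambda}F_\nu\exp(i\nu t)$ be a real $d\times d$ matrix function with $\|F_\nu\|\le C_0$, and set $F_\nu=0$ outside $\Lambda$. Let $\Lambda_k$ be the set of sums of $k$ elements of $\Lambda$, with $\Lambda_0=\{0\}$. Given an integer $m\ge1$, put $N=d(m+1)$ and define the Hill matrix by its blocks

$$\mathcal H_{\nu\nu'}=F_{\nu-\nu'}-\frac{i\nu}\epsilon\,\delta_{\nu\nu'}I,\qquad \nu,\nu'\in\Lambda_N,$$

where $\delta_{\nu\nu'}$ is the Kronecker symbol.

**Lemma 10.** *There are $C,\epsilon_0>0$, depending only on $\Lambda,d,m,C_0$, such that the following holds for $0<\epsilon<\epsilon_0$. The matrix $\mathcal H$ has $d$ eigenvalues of modulus at most $C$, called slow, and its other eigenvalues have modulus at least $1/(C\epsilon)$. Consider a system*

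$$\dot z=\epsilon F(t)z+O(\|z\|^2),$$

*where the remainder is uniform in $t$ but may depend on $\epsilon$. Its origin is locally exponentially stable if all slow eigenvalues satisfy $\operatorname{Re}p\le-\epsilon^m$. It is unstable if one of them satisfies $\operatorname{Re}p\ge\epsilon^m$.*

*Proof.* We have $\epsilon\mathcal H=\operatorname{diag}(-i\nu I)+O(\epsilon)$, which gives the splitting of the spectrum. The slow spectral projector is $O(\epsilon)$-close to the projector onto the block $\nu=0$. Its range is therefore spanned by a unique block column $(S_\nu)$ with $S_0=I$, and $S_\nu=O(\epsilon)$ for $\nu\ne0$. Invariance means that

$$i\nu S_\nu=\epsilon\Big(\sum_{\nu'\in\Lambda_N}F_{\nu-\nu'}S_{\nu'}-S_\nu M\Big),\qquad \nu\in\Lambda_N,\tag{28}$$

for a $d\times d$ matrix $M$ whose eigenvalues $p_1,\dots,p_d$ are the slow ones. The equation for $\nu=0$ shows that $M=O(1)$. Uniqueness and conjugation symmetry give $S_{-\nu}=\overline{S_\nu}$, so $M$ and $S(t)=\sum S_\nu\exp(i\nu t)$ are real.

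Let $s_k$ be the largest $\|S_\nu\|$ with $\nu\notin\Lambda_{k-1}$. Then $s_1=O(\epsilon)$, and (28) gives $s_k=O(\epsilon s_{k-1})$ for $k\ge2$. Hence $s_N=O(\epsilon^N)$.

By (28), the function $\epsilon FS-\dot S-\epsilon SM$ contains only frequencies outside $\Lambda_N$. These come from terms $\epsilon F_{\nu-\nu'}S_{\nu'}$ with $\nu'\notin\Lambda_{N-1}$, so the function is $O(\epsilon^{N+1})$. The change of variables $z=S(t)w$ thus turns the linear part into

$$\dot w=\epsilon\big(M+O(\epsilon^N)\big)w .$$

Make $M$ upper triangular by a unitary transformation, and then conjugate by $\operatorname{diag}(1,\eta,\dots,\eta^{d-1})$ with $\eta=\epsilon^{m+1}$. The entries above the diagonal become $O(\eta)$, and the error becomes $O(\epsilon^N\eta^{1-d})=O(\eta)$. In the resulting coordinates,

$$\dot y=\epsilon\big(\operatorname{diag}(p_k)+O(\epsilon^{m+1})\big)y+O(\|y\|^2).$$

If all $\operatorname{Re}p_k\le-\epsilon^m$, then $\|y\|^2$ decays exponentially near the origin.

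Suppose instead that some $\operatorname{Re}p_k\ge\epsilon^m$. Choose $\rho\in(0,\epsilon^m)$ at distance at least $\epsilon^m/(2d)$ from the real parts of all slow eigenvalues, and set $V=\sum_k\operatorname{sgn}(\operatorname{Re}p_k-\rho)|y_k|^2$. Near the origin,

$$\dot V\ge2\epsilon\rho V+\frac{\epsilon^{m+1}}{2d}\|y\|^2.\tag{29}$$

The same inequality holds globally along $\dot w=\epsilon Mw$. That system has a real solution growing faster than $\exp(\epsilon\rho t)$, along which (29) forces $V$ to become positive. By homogeneity, $V>0$ at real points arbitrarily close to the origin. By (29), solutions of the original system starting from such points leave a fixed neighborhood of the origin. ∎

**Lemma 11.** *Let $c$ be real analytic near $0$, with $c_0=c(0)>0$ and $c_1=c'(0)>0$. Suppose that $p^2+\mu(1+i\phi)c(p)=0$ along a sequence with $\mu>0$, $\phi\in\mathbb R$ and $\mu,\phi,p\to0$. Then*

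$$2\operatorname{Re}p=-\operatorname{sgn}(\operatorname{Im}p)\,\phi\sqrt{c_0\mu}\,(1+o(1))-c_1\mu\,(1+o(1)).$$

*Proof.* Since $p^2\sim-c_0\mu$, we have $|\operatorname{Im}p|\sim\sqrt{c_0\mu}$. The imaginary part of the equation is

$$2\operatorname{Re}p\,\operatorname{Im}p+\mu\operatorname{Im}c(p)+\mu\phi\operatorname{Re}c(p)=0 .$$

Because $c$ is real on the real axis, $\operatorname{Im}c(p)=(c_1+o(1))\operatorname{Im}p$. Also $\operatorname{Re}c(p)\to c_0$. Dividing by $\operatorname{Im}p$ gives the claim. ∎
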